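# A SPIDER EM Algorithm without Negative Weights, and How Much Negative Weight EM Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental Expectation Maximization (EM) algorithms apply the M-step to a weighted sum of per-sample conditional expectations. The variance-reduced ones use negative weights, and the sum may then leave the domain of the M-step. We ask how much negative weight is needed. For $n$ examples and sufficient statistics of dimension $q\le n$, we give an algorithm with nonnegative weights that finds an $\epsilon$-stationary point with $O(\epsilon^{-1})$ M-steps and $n+(\sqrt n+q\log(\mathrm en/q))\,O(\epsilon^{-1})$ conditional expectations. Every algorithm with nonnegative weights needs $\Omega(q\epsilon^{-1})$ conditional expectations. Up to a logarithm, the complexity of SPIDER-EM is therefore attainable without negative weights exactly when $q=O(\sqrt n)$. When the dimension is unrestricted and the negative weights total at most $\nu$, the optimal complexity for small $\epsilon$ is $\Theta(n^{\alpha}\epsilon^{-1})$, with $\alpha=1/(2-2^{-\lfloor\nu\rfloor})$.

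## 1 Introduction

The EM algorithm [6] is the standard method for fitting models with latent variables. Consider a complete-data likelihood
$$p(y,z;\theta)=\rho(y,z)\exp\{\langle s(y,z),\phi(\theta)\rangle-\psi(\theta)\},\qquad s(y,z)\in\mathbb R^q,$$
and the objective $F(\theta)=-n^{-1}\sum_{i=1}^n\log p(y_i;\theta)+\mathsf R(\theta)$, where $\mathsf R$ is a penalty. The E-step averages the conditional expectations $\bar s_i(\theta)=\mathbb E_\theta[s(y_i,Z)\mid y_i]$. The M-step maps a statistic $s$ to
$$\mathsf T(s)=\operatorname{argmin}_\theta\{\psi(\theta)+\mathsf R(\theta)-\langle s,\phi(\theta)\rangle\}.$$

Incremental methods avoid a full E-step at each iteration. They are compared through the number $K_{\rm Opt}$ of M-steps and the number $K_{\rm CE}$ of conditional expectations needed to reach an $\epsilon$-stationary point. For batch EM and iEM [14], $K_{\rm CE}=O(n\epsilon^{-1})$. For Online EM [2], $K_{\rm CE}=O(\epsilon^{-2})$ under a variance bound. Control variates give $n+O(n^{2/3}\epsilon^{-1})$ for sEM-vr and FIEM [4, 12]. Fort, Moulines and Wai [10] obtained $n+O(\sqrt n\,\epsilon^{-1})$ with SPIDER-EM, which is built on the estimator of [8]. For general smooth finite sums this order is optimal [15].

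The last three methods subtract conditional expectations. With nonnegative weights, the M-step is an ordinary weighted fit. With signed weights, it may be handed a negative mixture proportion or an indefinite covariance. The difficulty appears in the Gaussian mixture supplement of [10]: the M-step is justified there for nonnegative responsibilities, while the iterates are only shown to have signed ones. When a suitable constraint set is known, a variable-metric proximal step restores feasibility [9], but it does not make the weights nonnegative.

We ask whether the subtraction is necessary, and how much of it is. The closest work we know is Carathéodory sampling [5], which runs gradient descent on positively reweighted subsamples. Its guarantee is for convex objectives and does not improve the worst-case order of full gradient descent. We prove the following.

- A new algorithm, Hull-SPIDER-EM, has nonnegative weights and matches both complexities of SPIDER-EM when $q\le\sqrt n/\log n$. Its assumptions are needed only on an invariant convex set, which the algorithm need not know (Theorem 1).
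- Its extra cost, linear in $q$, is unavoidable up to a logarithm (Theorem 2).
- In unrestricted dimension, the optimal exponent of $n$ is a step function of the total negative weight. It takes the values $1,\frac23,\frac47,\frac8{15},\dots$ and jumps exactly at the integers (Theorem 3).

The lower bounds hold on latent variable models that satisfy all the assumptions of [10].

**Notations.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $w_\pm=\max(\pm w,0)$, $\mathbf e_i$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $V(I)=\sum_{i\in I}V_i$. Throughout, $n\ge2$.

## 2 Incremental EM Algorithms and their Negative Mass

We work in the expectation space. Set
$$g_i=\bar s_i\circ\mathsf T,\qquad g=\frac1n\sum_{i=1}^n g_i,\qquad h(s)=g(s)-s,\qquad W=F\circ\mathsf T,$$
and let $g_{\mathcal B}$ be the average of the $g_i$ over a mini-batch $\mathcal B$. As in [10], a random point $S$ is *$\epsilon$-stationary* if $\mathbb E\|h(S)\|^2\le\epsilon$.

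**A1.** The map $\mathsf T$ is defined on a convex set $\mathcal C$ containing the initial point $\hat S_{\rm init}$. Each $g_i$ maps $\mathcal C$ into itself and is Lipschitz there with constant $L_i>0$. We set $L^2=n^{-1}\sum_iL_i^2$.

**A2.** On $\mathcal C$, the function $W$ has an $L_{\nabla W}$-Lipschitz gradient and $\nabla W=-Bh$. Here $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. Moreover, $W(\hat S_{\rm init})-\inf_{\mathcal C}W\le\Delta$.

With $\mathcal C=\mathbb R^q$, this is the setting given by assumptions H1–H5 and Proposition 1 of [10].

Allowing a smaller $\mathcal C$ is useful. Write a Gaussian mixture with unknown weights, means and covariances as a minimal exponential family in its natural parameter. Take a conjugate penalty $\mathsf R=\lambda(\psi-\langle s_0,\cdot\rangle)$, with $\lambda>0$ and $s_0$ in the open mean domain. Then
$$\mathsf T(s)=(\nabla\psi)^{-1}\big((s+\lambda s_0)/(1+\lambda)\big)$$
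is not defined on all of $\mathbb R^q$. It is smooth, with positive definite Jacobian $B$, near the polytope $\mathcal C=\operatorname{conv}\{s(y_i,z)\}_{i,z}$. So A1 and A2 hold by compactness, for any initial point in $\mathcal C$.

**Negative Mass.** Fix $\nu\ge0$ and put $X_0=\hat S_{\rm init}$. At its $t$-th evaluation, an algorithm of the class $\mathcal A(\nu)$ chooses an index $i_t$ and a point
$$U_t=\sum_{j<t}w_jX_j,\qquad \sum_jw_j=1,\qquad \sum_j(w_j)_-\le\nu, \tag{1}$$
and computes $X_t=g_{i_t}(U_t)$. After $N=K_{\rm CE}$ evaluations it returns a point $U_{N+1}$ of the same form. The weights may change with $t$. All choices may be random, may use unlimited memory, and may depend on full knowledge of the model. Note that $\sum_j|w_j|\le1+2\nu$.

The negative mass $\sum_j(w_j)_-$ is convex in $w$. Hence, with step sizes in $(0,1]$:

- EM, iEM and Online EM belong to $\mathcal A(0)$;
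- sEM-vr and FIEM belong to $\mathcal A(1)$;
- SPIDER-EM with inner loops of length $k_{\rm in}$ belongs to $\mathcal A(k_{\rm in}-1)$.

An algorithm in $\mathcal A(0)$ never leaves $\mathcal C$.

## 3 The Hull-SPIDER-EM Algorithm

**Algorithm Description.** We keep the SPIDER estimate, but use it only as a target. It is projected onto the convex hull of conditional expectations computed during the current outer loop. The steps are clipped, as in [8].

> **Algorithm 1 (Hull-SPIDER-EM).** Data: $m,\mathsf b',\gamma,\delta$ and an even integer $k_{\max}$. Set $\hat S_0=\hat S_{\rm init}$. For $k=0,\dots,k_{\max}-1$:
>
> 1. If $m$ divides $k$, make a full pass. Set $\mathsf S_k=g(\hat S_k)$ and $\mathcal K_k=\operatorname{conv}\{g_i(\hat S_k):i\le n\}$.
> 2. Otherwise, draw two independent mini-batches with replacement: $\mathcal B_k$ of size $m$, uniformly, and $\mathcal B'_k$ of size $\mathsf b'$, with probabilities proportional to $L_i$. Set
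> $$\mathsf S_k=\mathsf S_{k-1}+g_{\mathcal B_k}(\hat S_k)-g_{\mathcal B_k}(\hat S_{k-1}),\qquad \mathcal K_k=\operatorname{conv}\big(\mathcal K_{k-1}\cup\{g_i(\hat S_k):i\in\mathcal B'_k\}\big).$$
> 3. Let $Y_k$ be the Euclidean projection of $\mathsf S_k$ onto $\mathcal K_k$.
> 4. Set $H_k=Y_k-\hat S_k$, $\gamma_k=\min(\gamma,\delta/\|H_k\|)$ and $\hat S_{k+1}=\hat S_k+\gamma_kH_k$.
>
> Return $\hat S_\xi$, where $\xi$ is uniform among the $k_{\max}/2$ indices with the smallest $\|H_k\|$.

**Convergence Analysis.** For $M\ge0$, define the tuning
$$\gamma=\min\Big(1,\frac{v_{\min}}{L_{\nabla W}}\Big),\quad \Lambda=\frac2\gamma+\frac{6Mv_{\max}}{v_{\min}},\quad \delta=\frac{\sqrt\epsilon}{2\Lambda},\quad k_{\max}=2\Big\lceil\frac{8\Lambda\Delta}{v_{\min}\epsilon}\Big\rceil. \tag{2}$$

> **Theorem 1.** Assume A1, A2 and $q\le n$. Use (2) with $M=5L$, and set
> $$m=\lceil\min(\sqrt n,n/q)\rceil,\qquad \mathsf b'=\lceil q\log(2\mathrm e\,nm^4/q)\rceil .$$
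> Algorithm 1 belongs to $\mathcal A(0)$ and returns an $\epsilon$-stationary point, with
> $$K_{\rm Opt}\le k_{\max},\qquad K_{\rm CE}\le n+C\big(\sqrt n+q\log(\mathrm en/q)\big)k_{\max}.$$
> The same holds for a variant in which each $\mathcal K_k$ is the hull of at most $Cq^3\sqrt n\log n$ points.

**Proof Sketch.** We must show that the exact E-step $g(\hat S_k)$ is within $O(L\delta)$ of $\mathcal K_k$, although the last full pass may be $m$ steps old. Fix a unit vector $v$, and call $\langle v,g_i(\hat S_k)-g(\hat S_k)\rangle$ the height of example $i$. The heights average to zero.

An evaluation made $a$ steps ago is off by at most $aL_i\delta$. So an example of height $z$ supplies a useful point if it was drawn in the last $z/(L_i\delta)$ steps. If most examples lie well below the mean, the few others lie far above it, and they have had proportionally more chances to be drawn. This makes the probability of failure at most $\mathrm e^{-\mathsf b'}$, whatever the heights are. A union bound over directions and positions then determines $\mathsf b'$.

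**Projection Cost and Memory.** The projection is a convex quadratic program, which neither $K_{\rm CE}$ nor $K_{\rm Opt}$ counts. The variant keeps its number of variables at $O(\sqrt n\log n)$ for fixed $q$. Like iEM and FIEM, the algorithm stores one statistic per example. It uses upper bounds on the individual Lipschitz constants. With a common bound, both mini-batches are uniform.

## 4 Lower Bounds and the Optimal Trade-off

Call a model *regular* if it satisfies H1–H5 of [10], its constants $L_i$, $L_{\nabla W}$ and $v_{\max}$ are at most $C$, and $W(\hat S_{\rm init})-\inf W\le\Delta$. Such a model satisfies A1 and A2 with $\mathcal C=\mathbb R^q$.

> **Theorem 2.** For all $n$, $q$ and $\Delta/\epsilon\ge C$, there is a regular model with $v_{\min}=1/2$ on which every algorithm of $\mathcal A(0)$ that returns an $\epsilon$-stationary point satisfies
> $$\mathbb E[K_{\rm CE}]\ge c\,\min(q,n)\,\Delta/\epsilon .$$
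> If, in addition, no example ever receives total weight above $1/n$ in (1), then $\mathbb E[K_{\rm CE}]\ge c\,n\Delta/\epsilon$.

Theorem 1 is thus optimal in $\mathcal A(0)$ for $\sqrt n\le q\le n$, up to the factor $\log(\mathrm en/q)$. For $q\ge n$, batch EM is optimal in $\mathcal A(0)$. The second statement shows that Algorithm 1 has to weight the examples unequally, even when $q=1$.

In high dimension negative weights are therefore needed, and the next result says how much. For an integer $r\ge0$, set
$$\alpha_r=\frac1{2-2^{-r}}=\frac12+\frac1{2^{r+2}-2}.$$

> **Theorem 3.** Let $\nu\ge0$, $r=\lfloor\nu\rfloor$ and $\eta=(r+1-\nu)/(8r+11)$.
>
> (a) Assume A1 and A2 with $\mathcal C=\mathbb R^q$, and use (2) with $M=rL$. Some algorithm of $\mathcal A(r)$ returns an $\epsilon$-stationary point with $K_{\rm Opt}\le k_{\max}$ and
> $$K_{\rm CE}\le n+(8r+1)\,n^{\alpha_r}k_{\max}.$$
>
> (b) Let $\Delta/\epsilon\ge C\eta^{-6}n^{1-\alpha_r}$. In some finite dimension there is a regular model with $v_{\min}=\eta^2/8$ on which every algorithm of $\mathcal A(\nu)$ that returns an $\epsilon$-stationary point satisfies
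> $$\mathbb E[K_{\rm CE}]\ge c\,\eta^8\,n^{\alpha_r}\Delta/\epsilon .$$

Part (a) uses the nested estimator of Zhou, Xu and Gu [18], stopped at $r$ levels. The new content is part (b), which shows that no other use of the same negative mass does better. In particular, no bounded negative mass gives a dimension-free $\sqrt n$ rate. A mass of $\lceil\log_2\log n\rceil$ gives it up to a factor $O((\log\log n)^2)$.

**Proof Sketch.** The hard models contain gates that open only when the sampling noise in the query has been cancelled. For Theorem 3(b), the coordinates are unlocked one at a time, as in the zero-chains of [3], but they come in $r+1$ different lengths. The noise of a long coordinate must be averaged over many examples. A short coordinate was unlocked recently, so a fast algorithm has seen it on few examples. This forces a positive mass of about one on each of $r+1$ disjoint sets of examples. The net weight on their union must be close to zero, so the negative mass is about $r+1$ or more.

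## 5 Conclusions

Negative weights can be removed from SPIDER-EM at no cost in the order of $K_{\rm Opt}$ or $K_{\rm CE}$, as long as $q\le\sqrt n/\log n$. Above $\sqrt n$, nonnegative weights force a cost proportional to $\min(q,n)$. In unrestricted dimension, each further unit of negative mass roughly halves the gap between the exponent and $1/2$.

A logarithmic factor separates Theorems 1 and 2, and we do not claim that the term $\sqrt n$ is necessary for small $q$. The lower bounds concern algorithms of the form (1). They do not cover, for example, projections onto a set given in advance.

---

# Supplementary material

## 6 Complexity of incremental EM methods by negative mass

| Algorithm or class | Negative mass | $\epsilon\,K_{\rm CE}$ for small $\epsilon$ |
|---|---|---|
| EM, iEM [6, 12, 14] | $0$ | $O(n)$ |
| sEM-vr, FIEM [4, 12] | $\le1$ | $O(n^{2/3})$ |
| SPIDER-EM [10] | $\le\sqrt n$ | $O(\sqrt n)$ |
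| Hull-SPIDER-EM, $q\le n$ | $0$ | $O(\sqrt n+q\log(\mathrm en/q))$ |
| Best of $\mathcal A(0)$ in dimension $q$ | $0$ | $\Omega(\min(q,n))$ |
| Best of $\mathcal A(\nu)$ in unrestricted dimension | $\le\nu$ | $\Theta_\nu(n^{\alpha_{\lfloor\nu\rfloor}})$ |

## 7 General convergence results

**Proposition 4.** Assume A1 and A2, and use (2). Run step 4 and the output rule of Algorithm 1 with any random points $Y_k\in\mathcal C$ such that $\mathbb E\|Y_k-g(\hat S_k)\|^2\le M^2\delta^2$ for all $k$. Then $\hat S_\xi$ is $\epsilon$-stationary.

*Proof.* Since $\gamma_k\le1$, the iterates stay in $\mathcal C$. Put $E_k=\|H_k-h(\hat S_k)\|=\|Y_k-g(\hat S_k)\|$. By A2,
$$W(\hat S_{k+1})-W(\hat S_k)\le-\gamma_kv_{\min}\|H_k\|^2+\gamma_kv_{\max}E_k\|H_k\|+\tfrac12L_{\nabla W}\gamma_k^2\|H_k\|^2 .$$
We have $\gamma_kL_{\nabla W}\le v_{\min}$, $\gamma_k\|H_k\|\le\delta$ and $\gamma_k\|H_k\|^2\ge\delta(\|H_k\|-\delta/\gamma)$. So the right side is at most
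$$-\tfrac12v_{\min}\delta\big(\|H_k\|-\delta/\gamma\big)+v_{\max}\delta E_k .$$
Let $\bar H$ be the mean of the $\|H_k\|$, and $\bar E^2$ the mean of the $E_k^2$. Summing over $k$ gives, on every path,
$$\bar H\le\frac\delta\gamma+\frac{2\Delta}{v_{\min}\delta k_{\max}}+\frac{2v_{\max}}{v_{\min}}\bar E .$$
The output rule ensures $\|H_\xi\|\le2\bar H$ and $\mathbb E[E_\xi^2]\le2\mathbb E[\bar E^2]\le2M^2\delta^2$. Minkowski's inequality yields
$$\big(\mathbb E\|h(\hat S_\xi)\|^2\big)^{1/2}\le\Lambda\delta+\frac{4\Delta}{v_{\min}\delta k_{\max}}\le\sqrt\epsilon .\qquad\square$$

The next lemma is the main tool for Theorem 1. Its union bound follows the theory of $\varepsilon$-nets [11]. For a fixed distribution, the distance from the mean to the hull of a sample is studied in [1]. Here the points move, and their path may depend on the samples.

We use one standard fact [16, 17]. Given at most $D$ affine functions on $\mathbb R^q$, with $D\ge q$, the subset of those that are nonnegative at $v$ takes at most $(\mathrm eD/q)^q$ values as $v$ varies.

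**Lemma 5.** Let $g=\sum_p\lambda_pf_p$ be a convex combination of at most $P$ maps $f_p:\mathcal C\to\mathbb R^q$, where $P\ge q$. Suppose $f_p$ is $\ell_p$-Lipschitz with $\ell_p>0$, and set $\ell=\sum_p\lambda_p\ell_p$.

Fix $s_0\in\mathcal C$ and $1\le k<m$. Let $\mathcal B'_0$ contain all indices. Let $\mathcal B'_1,\dots,\mathcal B'_k$ be independent, each made of $\mathsf b'\ge q\log(2\mathrm ePm^4/q)$ independent draws from the law $(\lambda_p\ell_p/\ell)_p$.

Let $s_1,\dots,s_k\in\mathcal C$ be random points, depending arbitrarily on these draws, with $\|s_j-s_{j-1}\|\le\delta$. Then $\mathcal K=\operatorname{conv}\{f_p(s_j):0\le j\le k,\ p\in\mathcal B'_j\}$ satisfies
$$\mathbb E\big[\operatorname{dist}(g(s_k),\mathcal K)^2\big]\le10\,\ell^2\delta^2 .$$

*Proof.* Let $\mathcal N$ be a maximal $\delta$-separated subset of $\{s\in\mathcal C:\|s-s_0\|\le k\delta\}$. Comparing volumes gives $|\mathcal N|\le(2k+1)^q\le(2m)^q$. For $s\in\mathcal N$ and a unit vector $v$, put
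$$A_p=\frac{\langle v,f_p(s)-g(s)\rangle+2\ell\delta}{\ell_p\delta},\qquad\text{so that}\qquad\sum_p\frac{\lambda_p\ell_p}{\ell}A_p=2 .$$
Call a pair $(p,j)$ *good* for $(s,v)$ if $k-j+1\le A_p$. Call it *drawn* if $p\in\mathcal B'_j$.

If some $A_p\ge k+1$, then $(p,0)$ is good and drawn. Otherwise, each $p$ has at least $A_p-1$ good values of $j$ in $\{1,\dots,k\}$. Let $\pi_j$ be the probability that a single draw at time $j$ gives a good pair. Then $\sum_{j=1}^k\pi_j\ge2-1=1$. In both cases, the probability that no good pair is drawn is at most $\mathrm e^{-\mathsf b'}$, since $\prod_j(1-\pi_j)^{\mathsf b'}\le\exp(-\mathsf b'\sum_j\pi_j)$.

For fixed $s$, the set of good pairs is determined by the signs of at most $Pm$ affine functions of $v$. So, outside an event of probability at most
$$(2m)^q(\mathrm ePm/q)^q\,\mathrm e^{-\mathsf b'}\le m^{-2},$$
every $(s,v)$ has a good pair that is drawn.

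Suppose this holds, and choose $s\in\mathcal N$ with $\|s-s_k\|\le\delta$. Then $\|s-s_j\|\le(k-j+1)\delta$ for all $j$. For each unit vector $v$, a good drawn pair $(p,j)$ satisfies
$$\langle v,f_p(s_j)-g(s_k)\rangle\ge\langle v,f_p(s)-g(s)\rangle-(k-j+1)\ell_p\delta-\ell\delta\ge-3\ell\delta .$$
By separation, $\operatorname{dist}(g(s_k),\mathcal K)\le3\ell\delta$. On the exceptional event the distance is at most $m\ell\delta$, because $g(s_0)\in\mathcal K$. The two contributions add up to at most $(9+1)\ell^2\delta^2$. $\square$

The following construction combines the balanced sampling of [7] with the hierarchical recombination of [13]. It is needed only for the variant in Theorem 1.

**Lemma 6.** Let $z_1,\dots,z_n\in\mathbb R^d$ have last coordinate $1$. There is a random probability vector $w$, with at most $d$ nonzero entries and at most $(2n)^d$ possible values, such that
$$\mathbb E[w]=\mathbf 1/n,\qquad \sum_iw_iz_i=\frac1n\sum_iz_i .$$
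After $O(nd)$ preprocessing, each draw takes $O(d^4\log n)$ operations.

*Proof.* Place the $z_i$ at the leaves of a binary tree of depth $\lceil\log_2n\rceil$. Store at each node the average over its leaves. Start with weight $1$ at the root. In each round, split the weight of every weighted internal node between its children, in proportion to their numbers of leaves.

Then, while more than $d$ nodes carry weight, choose deterministically a nontrivial linear relation among their vectors. Its coefficients sum to zero, so they have both signs. Move the weights along this relation, in one direction or the other, until a weight vanishes. Choose the direction at random so that the expected move is zero.

These operations preserve the weighted sum of the vectors. They also preserve the expected weight of each leaf, when a node's weight is viewed as spread evenly over its leaves. After $\lceil\log_2n\rceil$ rounds only leaves carry weight. Each round makes at most $d$ binary choices, at cost $O(d^3)$ each. $\square$

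## 8 Proof of the upper bounds

### 8.1 Proof of Theorem 1

Each $Y_k$ is a convex combination of computed conditional expectations, and $\gamma_k\le1$. So the algorithm is in $\mathcal A(0)$.

Condition on the past at the start of an outer loop. Within the loop, $\mathsf S_k-g(\hat S_k)$ is a martingale started at $0$. It has fewer than $m$ increments, each with second moment at most $L^2\delta^2/m$. Hence $\mathbb E\|\mathsf S_k-g(\hat S_k)\|^2\le L^2\delta^2$. Since projections are nonexpansive,
$$\|Y_k-g(\hat S_k)\|\le\|\mathsf S_k-g(\hat S_k)\|+\operatorname{dist}(g(\hat S_k),\mathcal K_k).$$

The last term vanishes at a full pass. At other times, apply Lemma 5 with $f_i=g_i$, $\lambda_i=1/n$, $\ell_i=L_i$ and $P=n$, noting that $\ell\le L$. The hypothesis of Proposition 4 follows with $M=5L\ge(1+\sqrt{10})L$.

The number of evaluations is at most $n+(n/m+2m+\mathsf b')k_{\max}$. Here $n/m\le\max(\sqrt n,q)$ and $m\le2\sqrt n$. Also $m\le2n/q$, which gives $\mathsf b'\le Cq\log(\mathrm en/q)$. This proves the main statement.

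*The variant.* If $q^3\log n>\sqrt n$, no change is needed, since $\mathcal K_k$ is the hull of at most $n+m\mathsf b'\le Cq^3\sqrt n\log n$ points.

Otherwise, at a full pass at the point $s_0$, apply Lemma 6 to $z_i=(g_i(s_0),L_i,1)\in\mathbb R^{q+2}$. Each outcome $w$ defines a map $f_w=\sum_iw_ig_i$ with three properties:

- it is Lipschitz with constant $n^{-1}\sum_iL_i$;
- $f_w(s_0)=g(s_0)$;
- $\mathbb E[f_w]=g$.

Start the hull from the single point $g(s_0)$. In step 2, enlarge it by $f_w(\hat S_k)$ for $\mathsf b'$ fresh draws of $w$. Lemma 5 applies with $P=(2n)^{q+2}$ and $\mathsf b'=\lceil q\log(2\mathrm ePm^4/q)\rceil\le Cq^2\log n$, and gives the same error bound. The draws cost at most $(q+2)\mathsf b'\le C\sqrt n$ evaluations per step. The hull has at most $1+m\mathsf b'$ generating points. $\square$

### 8.2 Proof of Theorem 3(a)

Let $b=n^{\alpha_r}$. For $0\le l\le r$, let $m_l$ be the smallest power of two that is at least $b^{1-2^{-l}}$. Then $m_0=1$, each $m_{l-1}$ divides $m_l$, and
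$$m_l^2/4\le b\,m_{l-1}\le2m_l^2\quad(1\le l\le r),\qquad n\le b\,m_r\le2n. \tag{3}$$
Write $k_l=m_l\lfloor k/m_l\rfloor$ and use
$$Y_k=g(\hat S_{k_r})+\sum_{l<r}\big\{g_{\mathcal B^{l}}(\hat S_{k_l})-g_{\mathcal B^{l}}(\hat S_{k_{l+1}})\big\}.$$
Here $\mathcal B^l$ consists of $m_{l+1}^2$ independent uniform indices, drawn at time $k_l$ once $\hat S_{k_l}$ is known. The negative mass is at most $r$.

If each $g_{\mathcal B^l}$ is replaced by $g$, the sum telescopes to $g(\hat S_k)$. Since $\|\hat S_{k_l}-\hat S_{k_{l+1}}\|\le m_{l+1}\delta$, each of the $r$ terms has root mean square error at most $L\delta$. So Proposition 4 applies with $M=rL$.

Term $l$ vanishes at time $0$. It is recomputed at most $k_{\max}/m_l$ times, at cost $2m_{l+1}^2\le8b\,m_l$ each time. The full passes cost at most $n+nk_{\max}/m_r\le n+bk_{\max}$. $\square$

## 9 Proof of the lower bounds

### 9.1 A family of latent Gaussian models

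**Lemma 7.** Let $\Phi:\mathbb R^q\to\mathbb R$ be smooth, with $v_{\min}\mathrm I\preceq\nabla^2\Phi\preceq3\mathrm I$ and $v_{\min}>0$. Let the matrices $0\preceq\Sigma_i\preceq2\mathrm I$ have mean $\Sigma$, and let the vectors $\mu_i$ have mean $0$. There is a model for which
$$\mathsf T=\nabla\Phi,\qquad g_i=\mu_i+\Sigma_i\nabla\Phi,\qquad W(s)=\langle s,\mathsf T(s)\rangle-\Phi(s)-\tfrac12\langle\mathsf T(s),\Sigma\mathsf T(s)\rangle. \tag{4}$$
It is regular provided that $\sup_s\|\nabla^3\Phi(s)[h(s)]\|\le C$ and its initial gap is at most $\Delta$.

*Proof.* Take observations $y_i=i$ in $\{1,\dots,n\}$, and a latent variable $z\in\mathbb R^q$ with the standard Gaussian reference measure. For $\theta\in\mathbb R^q$, set $\rho=1$, $\phi(\theta)=\theta$, $s(i,z)=\mu_i+\Sigma_i^{1/2}z$ and
$$\psi(\theta)=\log\sum_i\exp\big(\langle\mu_i,\theta\rangle+\tfrac12\langle\theta,\Sigma_i\theta\rangle\big),\qquad \mathsf R=\Phi^*-\psi,$$
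where $\Phi^*$ is the convex conjugate of $\Phi$.

The posterior of $z$ given $y_i$ is Gaussian with mean $\Sigma_i^{1/2}\theta$, so $\bar s_i(\theta)=\mu_i+\Sigma_i\theta$. The M-step minimizes $\Phi^*-\langle s,\cdot\rangle$, and $F(\theta)=\Phi^*(\theta)-\frac12\langle\theta,\Sigma\theta\rangle$. This gives (4).

All these functions are smooth, $B=\nabla^2\Phi$, and each $g_i$ is $6$-Lipschitz. The only remaining requirement of H1–H5 is that $\nabla W$ be Lipschitz. It follows from $\nabla^2W=-\nabla^3\Phi[h]-B(\Sigma B-\mathrm I)$. $\square$

**Rescaling.** Both constructions start from $\hat S_{\rm init}=0$ and have a parameter $\kappa>0$. Call a run *successful* if $\|h(U_{N+1})\|<\kappa$.

Replacing $(\Phi,\mu_i)$ by $(\zeta^2\Phi(\cdot/\zeta),\zeta\mu_i)$ scales the runs and $h$ by $\zeta$, and scales $W$ by $\zeta^2$. The Lipschitz and spectral constants do not change. Take $\zeta=\sqrt{2\epsilon}/\kappa$. By Markov's inequality, an $\epsilon$-stationary output on the rescaled model corresponds to a successful run with probability at least $1/2$. It is therefore enough to bound $N$ from below for every successful run, on a model with
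$$W(0)-\inf W\le\kappa^2\Delta/(2\epsilon). \tag{5}$$

Fix a smooth function $\omega:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. In every dimension, $y\mapsto\omega(\|y\|^2)$ and $y\mapsto y_1\omega(\|y\|^2)$ have derivatives of orders $0$ to $3$ bounded by $C$.

### 9.2 Proof of Theorem 2

*The model.* Write $s=(x,u)\in\mathbb R\times\mathbb R^{q-1}$, and let $d=\min(q-1,n)$. Split the examples into $d$ groups of nearly equal size. Let $G(i)$ be the group of $i$, and let $\bar p\in\mathbb R^d\subseteq\mathbb R^{q-1}$ be the vector of group frequencies. Its entries are at most $2/d$. If $q=1$, there are no groups and $u=0$.

For an integer $J\ge2$, set
$$Q(x,u)=\int_0^x\omega(y-2\pi J)\,\mathrm dy+\big(1-\omega(\|u\|^2)\big)\sin x,\qquad\Phi(s)=\tfrac12\|s\|^2+\kappa Q(s).$$
Here $\kappa\le1/4$ is an absolute constant with $\kappa\|\nabla^2Q\|\le1/2$. Let each $\Sigma_i$ be the projector onto the $x$-axis, and let $\mu_i=(0,\sqrt{2d}\,(\mathbf e_{G(i)}-\bar p))$. By (4),
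$$g_i=\big(x+\kappa\partial_xQ,\ \sqrt{2d}\,(\mathbf e_{G(i)}-\bar p)\big),\qquad h=(\kappa\partial_xQ,-u),$$
$$W=\tfrac12\|u\|^2-\kappa Q+\kappa\langle u,\nabla_uQ\rangle-\tfrac12\kappa^2(\partial_xQ)^2 .$$
Hence $W(0)-\inf W\le CJ$, and (5) holds with $J=\lfloor c\Delta/\epsilon\rfloor$.

For $\|u\|\le1$, the field $h$ is bounded. For $\|u\|>1$, the function $Q$ depends only on $x$, and the $x$-component of $h$ is bounded. So $\|\nabla^3\Phi[h]\|\le C$, and Lemma 7 applies.

*The gates.* If $\|h(x,u)\|<\kappa$, then $\|u\|<1/4$ and $\omega(x-2\pi J)<1$, so $x>2\pi J$. Put $x_j=(2j-1)\pi$ for $1\le j\le J$. In a successful run of $\mathcal A(0)$, let $t_j$ be the first $t$ at which the first coordinate of $X_t$ exceeds $x_j$. Since $\kappa\partial_xQ\le1/2$, we have $t_1<\dots<t_J\le N$.

Let $(x,u)=U_{t_{j+1}}$. Then $x_{j+1}-1/2<x\le x_{j+1}$. Suppose $\|u\|\ge1$. Then $\partial_xQ(x_{j+1},u)=0$. Since $\partial_x\Phi$ increases with $x$, the first coordinate of $X_{t_{j+1}}$ is at most $\partial_x\Phi(x_{j+1},u)=x_{j+1}$, a contradiction. So $\|u\|<1$.

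*Counting.* All points available for this query have first coordinate at most $x_{j+1}$. Those with index below $t_j$ have first coordinate at most $x_{j+1}-2\pi$. So the evaluations with index in $[t_j,t_{j+1})$ carry weight at least $1/2$.

Let $I$ be the set of groups they visit. We have $u=\sqrt{2d}\,(p-\bar p)$, where $p=w_0\bar p+\sum_{t\ge1}w_t\mathbf e_{G(i_t)}$ satisfies $p(I)\ge1/2$. If $|I|\le d/8$, then $\bar p(I)\le1/4$, and the Cauchy–Schwarz inequality gives
$$\|u\|\ge\frac{\sqrt{2d}}{4\sqrt{d/8}}=1,$$
a contradiction. Therefore $t_{j+1}-t_j\ge\max(1,d/8)\ge\min(q,n)/16$. If each example has total weight at most $1/n$, the weight $1/2$ requires $t_{j+1}-t_j\ge n/2$. Summing over $j<J$ proves both claims. $\square$

### 9.3 Proof of Theorem 3(b)

*The model.* Take $b$ and $m_l$ as in (3), and let $D$ be a positive multiple of $m_r$. Build a forest with $D/m_l$ nodes at height $l$, for $0\le l\le r$. Each node at height $l\ge1$ has $m_l/m_{l-1}$ children, so its subtree has $m_l$ leaves. Number the nodes $1,\dots,J$ in depth-first order, parents first. Give a node $k$ of height $l$ the length $a_k=4m_l/\eta\ge44$.

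The state is $s=(x,u)$, with $x\in\mathbb R^J$ and $u=(u_0,\dots,u_J)$, where each $u_k\in\mathbb R^n$. For $k\ge1$, *block $k$* is the pair $(x_k,u_k)$. Put $\mathbf e_i^\circ=\mathbf e_i-\mathbf 1/n$.

- The vector $\mu_i$ has $u_0$-component $(\sqrt n/\eta)\,\mathbf e_i^\circ$ and is zero elsewhere.
- The matrix $\Sigma_i$ is block diagonal. It is zero on $u_0$ and equals $(1,\mathbf e_i^\circ)(1,\mathbf e_i^\circ)^\top$ on each block.

The mean $\Sigma$ does not couple $x$ and $u$. It is the identity on $x$ and has norm at most $1$.

Choose smooth functions $\varphi_k$ with $|\varphi_k'|\le1$ and $|\varphi_k''|\le C$, such that
$$\varphi_k(y)=\sqrt{1+y^2}-1\ \ (y\le1),\qquad\varphi_k(y)=a_k-y\ \ (y\ge a_k-\tfrac12),$$
and $\varphi_k\in[1/4,1]$ in between. Then $y+\varphi_k(y)$ is nondecreasing, with values in $[-1,a_k]$. With the convention $x_{J+1}=0$, define
$$d_k(s)^2=\|u\|^2+\sum_{j<k}(x_j-a_j)^2+x_k^2\qquad(1\le k\le J+1).$$
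Set $\tau=\eta^2/4$ and $\kappa=\kappa_0\tau$, where $\kappa_0$ is a small absolute constant. Let $\Phi=\Phi^0+\kappa\Gamma$, with
$$\Phi^0(s)=\frac\tau2\|s\|^2+(1-\tau)\sum_{k=1}^J\int_0^{x_k}(y+\varphi_k(y))\,\mathrm dy,\qquad\Gamma(s)=\sum_{k=1}^Jx_k\,\omega\big(d_k(s)^2\big).$$

**Lemma 8.** This model satisfies the derivative conditions of Lemma 7 with $v_{\min}=\tau/2$, and $W(0)-\inf W\le CD/\eta^2$. Moreover, $\|h(s)\|<\kappa$ implies $d_{J+1}(s)<1$.

*Proof.* The closed sets $\{d_k\le1\}$ are disjoint, so the derivatives of $\Gamma$ of orders $0$ to $3$ are bounded by $C$. Since $\tau\mathrm I\preceq\nabla^2\Phi^0\preceq2\mathrm I$, the bounds on $\nabla^2\Phi$ hold for small $\kappa_0$.

Let $h^0$ and $W^0$ correspond to $\Phi^0$ through (4). Then $h=h^0+\kappa\Sigma\nabla\Gamma$. The $x_k$-component of $h^0$ is $(1-\tau)\varphi_k(x_k)$. Its $u$-component is $(\tau\Sigma-\mathrm I)u$, whose norm lies between $(1-\tau)\|u\|$ and $\|u\|$.

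The matrix $\nabla^3\Phi^0[h]$ is diagonal. It is bounded because $\varphi_k''$ and $\varphi_k''\varphi_k$ are. On $\{d_k\le1\}$, the function $\Gamma$ depends only on $(x_1,\dots,x_k,u)$, and the corresponding part of $h^0$ has norm at most $d_k\le1$. So $\nabla^3\Gamma[h]$ is bounded, and so is
$$W-W^0=-\kappa\langle h^0,\nabla\Gamma\rangle-\kappa\Gamma-\tfrac12\kappa^2\langle\nabla\Gamma,\Sigma\nabla\Gamma\rangle .$$

The function $W^0$ is a nonnegative quadratic form in $u$, plus one function of each $x_k$. That function has derivative $-(1-\tau)\big(1+(1-\tau)\varphi_k'\big)\varphi_k$. It is thus minimal at $a_k$, and it decreases by at most $2a_k$ on $[0,a_k]$. Since $\sum_ka_k=4(r+1)D/\eta$ and $r+1\le1/\eta$, the bound on the gap follows.

Finally, let $\|h(s)\|<\kappa$. Then $\|u\|^2+\sum_k\varphi_k(x_k)^2\le C\kappa^2$. For small $\kappa_0$, each $k$ therefore satisfies either $x_k^2\le C\kappa$ or $\varphi_k(x_k)=a_k-x_k$. Let $k$ be the first index of the first kind, with $k=J+1$ if there is none. Then $d_k(s)^2\le C\kappa<1/4$. If $k\le J$, then $\Gamma=x_k$ near $s$, and the $x_k$-component of $h(s)$ is $(1-\tau)\varphi_k(x_k)+\kappa\ge\kappa$. This is impossible, so $k=J+1$. $\square$

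Block $k$ of $X_t$ is a multiple of $(1,\mathbf e^\circ_{i_t})$. Write it as $a_k\beta_{t,k}(1,\mathbf e^\circ_{i_t})$.

**Lemma 9.** In a successful run of $\mathcal A(\nu)$, all $\beta_{t,k}$ lie in $[-\eta,1+\eta]$. There are times $1\le t_1<\dots<t_{J+1}=N+1$ such that $d_k(U_{t_k})<1$ for all $k\le J+1$, and $\beta_{t,k}=0$ whenever $k\le J$ and $t<t_k$.

*Proof.* With $(x,u)=U_t$ and $i=i_t$, formula (4) gives
$$a_k\beta_{t,k}=\tau\big(x_k+\langle\mathbf e_i^\circ,u_k\rangle\big)+(1-\tau)\big(x_k+\varphi_k(x_k)\big)+\kappa\big(\partial_{x_k}\Gamma+\langle\mathbf e_i^\circ,\nabla_{u_k}\Gamma\rangle\big). \tag{6}$$
We argue by induction on $t$. The earlier $\beta$'s have modulus at most $2$, so $|x_k|$ and $\|u_k\|$ are at most $2(1+2\nu)a_k$. The first term of (6) then has modulus at most $\eta^2(1+2\nu)a_k\le\eta a_k/2$. The second lies in $[-1,a_k]$, and the third in $[-1,1]$. Since $\eta a_k\ge4$, we get $\beta_{t,k}\in[-\eta,1+\eta]$.

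For $k\le J$, let $t_k$ be the first $t$ at which one of the blocks $k,\dots,J$ of $X_t$ is nonzero. It exists, because Lemma 8 gives $d_{J+1}(U_{N+1})<1$. The blocks $k,\dots,J$ of $U_{t_k}$ vanish.

Near $U_{t_k}$, the terms of $\Gamma$ with index above $k$ are zero. The terms with index below $k$ do not depend on $x_k,\dots,x_J$. Also, $\nabla_{u_j}\Gamma$ is always a multiple of $u_j$. So (6) gives
$$\beta_{t_k,j}=0\quad(j>k),\qquad a_k\beta_{t_k,k}=\kappa\,\omega\big(d_k(U_{t_k})^2\big).$$
Hence $t_k<t_{k+1}$. The last quantity must be nonzero, so $d_k(U_{t_k})<1$. $\square$

*Finding a gate that is passed cheaply.* We claim that every successful run satisfies
$$N>\frac{\eta bD}{2(r+1)}. \tag{7}$$
Suppose not. If the subtree of node $k$ is $\{k,\dots,k'\}$, put $N_k=t_{k'+1}-t_k$. Call a node of height $l$ *slow* if $N_k>\eta bm_l/2$.

At each height, the $N_k$ sum to at most $N$. So the subtrees of the slow nodes of that height contain fewer than $2N/(\eta b)\le D/(r+1)$ leaves. Hence there is a leaf $k_0$ such that neither it nor any of its ancestors $k_1,\dots,k_r$ is slow.

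Let $t^\star=t_{k_0+1}$, and write $(x,u)=U_{t^\star}=\sum_{t<t^\star}w_tX_t$. By Lemma 9,
$$\|u\|<1,\qquad|x_{k_l}-a_{k_l}|<1\quad(0\le l\le r).$$
Set $I_{-1}=\emptyset$ and $I_l=\{i_t:t_{k_l}\le t<t^\star\}$. These sets increase with $l$, and $|I_l|\le N_{k_l}\le\eta bm_l/2$. By (3),
$$|I_r|\le\eta n,\qquad|I_{l-1}|\le\eta m_l^2\le\eta^2a_{k_l}^2. \tag{8}$$

*The positive mass on $I_r$.* Let $V^l=\sum_{1\le t<t^\star}w_t\beta_{t,k_l}\mathbf e_{i_t}$. By Lemma 9, this vector is supported on $I_l$. Moreover,
$$x_{k_l}=a_{k_l}V^l(I_l),\qquad a_{k_l}V^l=u_{k_l}+x_{k_l}\mathbf 1/n .$$
The first identity gives $V^l(I_l)\ge1-\eta$. The second, with (8) and the Cauchy–Schwarz inequality, gives
$$V^l(I_{l-1})\le\frac{\sqrt{|I_{l-1}|}}{a_{k_l}}+\frac{2|I_{l-1}|}n\le3\eta .$$
So $V^l(I_l\setminus I_{l-1})\ge1-4\eta$.

For $\beta\in[-\eta,1+\eta]$, we have $w\beta\le w_++\eta|w|$. Summing over the disjoint sets $I_l\setminus I_{l-1}$ yields
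$$\sum_{t\ge1:\ i_t\in I_r}(w_t)_+\ge(r+1)(1-4\eta)-\eta(1+2\nu). \tag{9}$$

*The net mass on $I_r$.* The $u_0$-component of the query gives
$$\sum_{t\ge1}w_t\mathbf e_{i_t}=\frac\eta{\sqrt n}\,u_0+\Big(\sum_{t\ge1}w_t\Big)\frac{\mathbf 1}n .$$
Sum the coordinates in $I_r$. Using $\|u_0\|<1$ and (8),
$$\sum_{t\ge1:\ i_t\in I_r}w_t\le\eta+\eta(1+2\nu). \tag{10}$$

Subtract (10) from (9). Since $\nu<r+1$,
$$\sum_t(w_t)_-\ge r+1-\eta(4r+7+4\nu)>r+1-\eta(8r+11)=\nu .$$
This contradicts (1), and proves (7).

*Conclusion.* By Lemma 8 and $\kappa=\kappa_0\eta^2/4$, condition (5) holds whenever $D\le c\eta^6\Delta/\epsilon$. Take $D$ to be the largest multiple of $m_r$ in this range. Since $m_r\le2n^{1-\alpha_r}$, the assumption on $\Delta/\epsilon$ ensures that $D$ is at least half of this bound. As $r+1\le1/\eta$, inequality (7) gives $N\ge c\,\eta^8n^{\alpha_r}\Delta/\epsilon$. $\square$
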